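\documentclass[aps,pre,amsmath,amssymb,onecolumn,11pt]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Intensity statistics in an open chaotic cavity with broken time-reversal invariance:\\ a short proof via Jensen's formula}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Fyodorov and Safonova used supersymmetry to find the distribution of the wave intensity inside an open cavity modelled by a large GUE matrix, for a fixed number $M$ of channels and observation points away from the channels. We give a short rigorous proof of their formula, for arbitrary couplings, incoming amplitudes and uniform absorption. Jensen's formula reduces the problem to the mean logarithm of one determinant over the unitary group, which we compute by counting eigenvectors. The only asymptotic result taken from random matrix theory is the classical sine-kernel limit. Unitary invariance then shows that the limiting intensities at several points are independent exponential variables multiplied by one common random scale. Their joint density and extreme value statistics follow at once.
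\end{abstract}

\maketitle

\section{Introduction}

The purpose of this paper is to derive by elementary means the statistics of a monochromatic wave inside a chaotic cavity fed through $M$ channels. We work in the Heidelberg approach \cite{VWZ}, where the wave operator of the closed cavity is replaced by a large random matrix $H$. When time-reversal invariance is broken, $H$ is drawn from the Gaussian Unitary Ensemble (GUE).

Random superpositions of running waves predict the exponential Rayleigh law for the local intensity \cite{PS}. Fyodorov and Safonova \cite{FS} found that the lossless Heidelberg model gives instead a density with the tail $I^{-(M+2)}$. They obtained this density for all couplings and incoming amplitudes, in the form ${\cal P}_M=(I{\cal F}_M')'$ with an explicit function ${\cal F}_M$, and went on to the joint density at several points and to the extreme values. Their work builds on calculations of the transmitted power \cite{RFW} and of off-diagonal scattering amplitudes \cite{NKSG}, and is surveyed in \cite{FSav}. We know of no other derivation of the general formula.

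That derivation passes through integrals over commuting and anticommuting variables, two Hubbard--Stratonovich transformations, a saddle-point reduction to a supermanifold, the Grassmann expansion of a delta function and the cancellation of a boundary term. None of these is needed below. Our starting point is that ${\cal F}_M(I)$ is the mean of $\ln_+(I_{\bf r}/I)$, where $I_{\bf r}$ is the intensity at the point ${\bf r}$ and $\ln_+=\max(\ln,0)$. By Jensen's formula this is the mean logarithm of a determinant. The proof then has three parts: an identity on the unitary group (Lemma~\ref{lem:log}), the evaluation of a determinant which is diagonal apart from one row and column, and a comparison of two ensembles (Lemma~\ref{lem:transfer}). All three are proved here.

Several ingredients have a history. Replacing the Gaussian ensemble by the Lorentzian one is Brouwer's idea \cite{Brouwer}. At real energy the limit law of a block of the resolvent was obtained in \cite{FKN}; our proof of Lemma~\ref{lem:transfer} separates near and distant levels, in the spirit of Aizenman and Warzel \cite{AW}. For a Haar unitary $U$ and a fixed matrix $C$, Dedieu and Shub \cite{DS} studied the logarithms of the eigenvalues of $UC$ by integrating over invariant subspaces; see also \cite{F25} for the Kac--Rice approach to eigenvectors. The second moment (\ref{second}) appears in the work of Fyodorov and Khoruzhenko \cite{FK}. Wei and Fyodorov \cite{WF} computed the mean eigenvalue density of $UC$, whose large-size counterpart is due to Haagerup and Larsen \cite{HL}. Lemma~\ref{lem:log} gives the logarithmic potential of that density, in a form which we have not seen elsewhere.

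\section{The model and the main results}

Let $H$ be an $N\times N$ GUE matrix, with density proportional to $\exp(-\frac N2\operatorname{Tr}H^2)$. The columns ${\bf w}_1,\dots,{\bf w}_M$ of the coupling matrix $W$ satisfy ${\bf w}_c^\dagger{\bf w}_{c'}=\gamma_c\delta_{cc'}$ with $\gamma_c>0$. A nonzero vector ${\bf a}\in\mathbb C^M$ of incoming amplitudes creates the field
\begin{equation}\label{field}
{\bf u}=(E-H+i\Gamma)^{-1}W{\bf a},\qquad \Gamma=\eta+WW^\dagger,\qquad \eta=\frac{\epsilon}{2N},
\end{equation}
where $\epsilon\ge0$ is the rate of uniform absorption. As in \cite{FS}, an observation point is a unit vector ${\bf r}$ orthogonal to all ${\bf w}_c$, the intensity there is $I_{\bf r}=|{\bf r}^\dagger{\bf u}|^2$, and we set $E=0$. Other energies $|E|<2$ need only a rescaling, given in Appendix~\ref{app:E}. The parameters $M$, $\gamma_c$, ${\bf a}$ and $\epsilon$ stay fixed as $N\to\infty$. We write
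\begin{equation}
g_c=\frac12\Big(\gamma_c+\frac1{\gamma_c}\Big)\ge1,\qquad {\cal I}=\sum_c|a_c|^2 .
\end{equation}
Angular brackets denote averages, $x_+=\max(x,0)$, and $e_1,e_2,\dots$ are independent exponential variables of mean one.

\subsection{Intensity at a single point}

Define
\begin{equation}
\phi(\mu)=\frac{\mu^2-1}{2}\sum_{c=1}^M\frac{|a_c|^2}{\mu+g_c},\qquad
p(\mu)=e^{\epsilon\mu}\prod_{c=1}^M(\mu+g_c).
\end{equation}
On $[1,\infty)$ the function $\phi$ grows from $0$ to $\infty$ with $\phi'>0$. So for each $I>0$ there is exactly one $\lambda>1$ with $\phi(\lambda)=I$.

\begin{theorem}\label{thm:one}
As $N\to\infty$, the intensity $I_{\bf r}$ converges in law to a positive random variable with density
\begin{equation}\label{main}
{\cal P}_M(I)=\frac{d}{dI}\,I\,\frac{d}{dI}{\cal F}_M(I),\qquad
{\cal F}_M(I)=\frac1{p(\lambda)\phi'(\lambda)}\int_{-1}^1\frac{p(\mu)\,[I-\phi(\mu)]}{(\lambda-\mu)^2}\,d\mu .
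\end{equation}
Moreover, $\int_I^\infty{\cal P}_M=-I{\cal F}_M'(I)$.
\end{theorem}

This is the main result of \cite{FS}, including its extension to absorbing cavities. Appendix~\ref{app:FS} matches the two notations.

Two consequences for $\epsilon=0$ are immediate. First, ${\cal F}_M$ is analytic in $1/I$ near $I=\infty$, where $\lambda\sim2I/{\cal I}$ and ${\cal F}_M\sim\lambda^{-M-1}\int_{-1}^1p$. Differentiating the series gives, for all couplings,
\begin{equation}
{\cal P}_M(I)\sim\frac{(M+1)^2\,({\cal I}/2)^{M+1}}{I^{M+2}}\int_{-1}^1p(\mu)\,d\mu,\qquad I\to\infty .
\end{equation}
Second, if all $g_c=1$, then $\phi(\mu)={\cal I}(\mu-1)/2$, and the substitution $s=(\mu+1)/(\lambda+1)$ gives
\begin{equation}\label{perfect}
{\cal F}_M(I)=\int_0^{{\cal I}/(I+{\cal I})}\frac{s^M\,ds}{1-s},\qquad
\int_I^\infty{\cal P}_M=\Big(1+\frac I{\cal I}\Big)^{-(M+1)} .
\end{equation}

{\bf Remark 1.} For the Lorentzian ensemble (\ref{lorentz}) with $\epsilon=0$, the proof shows that (\ref{main}) is exact for every $N>M$.

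\subsection{Joint distribution at several points}

Fix $L$, and let $I_1,\dots,I_L$ be the intensities at $L$ mutually orthogonal observation points.

\begin{theorem}\label{thm:many}
As $N\to\infty$, the vector $(I_1,\dots,I_L)$ converges in law to $(\tau e_1,\dots,\tau e_L)$. Here $\tau>0$ is independent of the $e_l$, and its law is determined by
\begin{equation}\label{tau}
\big\langle e^{-I/\tau}\big\rangle=\int_I^\infty{\cal P}_M,\qquad I>0 .
\end{equation}
In particular, with $I_\Sigma=I_1+\dots+I_L$, the limiting joint density is
\begin{equation}\label{joint}
\big\langle\tau^{-L}e^{-I_\Sigma/\tau}\big\rangle=\Big(-\frac d{dI}\Big)^{L-1}{\cal P}_M(I)\Big|_{I=I_\Sigma},
\end{equation}
and the density of $I_\Sigma$ is (\ref{joint}) multiplied by $I_\Sigma^{L-1}/(L-1)!$.
\end{theorem}

The right-hand side of (\ref{joint}) was found in \cite{FS}, where its dependence on the sum alone was left without a simple explanation. The reason is that the field points in a uniformly random direction, so that only its norm can correlate different points. This is the mechanism of Schoenberg's theorem on Gaussian mixtures \cite{Schoenberg}.

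{\bf Remark 2.} Equation (\ref{field}) gives $|W^\dagger{\bf u}|^2\le{\bf u}^\dagger\Gamma{\bf u}=\operatorname{Im}({\bf u}^\dagger W{\bf a})$, so $|W^\dagger{\bf u}|\le|{\bf a}|$. The channel components of ${\bf u}$ are therefore bounded, and the proof identifies $\tau$ with the limit in law of $|{\bf u}|^2/N$. For $\epsilon=0$ this is a rescaled time delay \cite{FS}; see \cite{BFB,GST} for the distribution of the time-delay matrix, which we do not use.

\subsection{Maximal and minimal intensities}

In this subsection $N\to\infty$ has been taken first, so that $I_l=\tau e_l$. Conditioning on $\tau$ and using (\ref{tau}) gives
\begin{align}
\Prob(I_{\max}<Y)&=\big\langle(1-e^{-Y/\tau})^L\big\rangle=\sum_{l=0}^L(-1)^l\binom Ll\int_{lY}^\infty{\cal P}_M,\label{max}\\
\Prob(I_{\min}>Y)&=\big\langle e^{-LY/\tau}\big\rangle=\int_{LY}^\infty{\cal P}_M .
\end{align}
Such conditioning is also used for resetting problems in \cite{Biroli}. Both $\max_{l\le L}e_l/\ln L$ and $\sum_{l\le L}e_l/L$ tend to one in probability. Hence, for all couplings and any absorption,
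\begin{equation}\label{limits}
\frac{I_{\max}}{\ln L}\to\tau,\qquad \frac{I_\Sigma}{L}\to\tau\qquad\text{in probability as }L\to\infty .
\end{equation}

Now let $\epsilon=0$ and all $g_c=1$. By (\ref{perfect}) and (\ref{tau}), the variable ${\cal I}/\tau$ has the gamma density $v^Me^{-v}/M!$. Thus $I_{\max}/({\cal I}\ln L)$ and $I_\Sigma/({\cal I}L)$ share the limiting density $\sigma^{-M-2}e^{-1/\sigma}/M!$, as observed in \cite{FS}. If ${\cal I}=M\overline I$ and $M\to\infty$, then $\tau\to\overline I$, which is the Rayleigh law, and $\sqrt M(\overline I/\tau-1)$ tends to a standard normal variable $w$. If also $L\to\infty$ with $\ln L/\sqrt M\to c<\infty$, then (\ref{max}) at $Y=\overline I(\ln L+s)$ tends to $\av{\exp(-e^{-s-cw})}$. This is the crossover to the Gumbel law found in \cite{FS}.

\section{The method and the proofs}

We use Jensen's formula in its simplest form,
\begin{equation}\label{jensen}
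\int_0^{2\pi}\ln|1-ze^{i\theta}|^2\,\frac{d\theta}{2\pi}=\ln_+|z|^2 .
\end{equation}
The calculation is done in the Lorentzian ensemble \cite{Brouwer},
\begin{equation}\label{lorentz}
H=i\,(1+U)^{-1}(1-U),\qquad U\ \text{Haar distributed in }{\rm U}(N),
\end{equation}
and the result is carried over to the GUE in Section~\ref{sec:transfer}.

\subsection{The mean logarithm of a determinant}

\begin{lemma}\label{lem:log}
Let $C$ be a complex $N\times N$ matrix, $N\ge2$, and let $x_1\ge\dots\ge x_N$ be the eigenvalues of $C^\dagger C$. Then
\begin{equation}\label{logdet}
\Lambda(C):=\av{\ln|\det(U-C)|^2}=\int_0^1\Big\langle\Big(\sum_{j=1}^N\frac{(x_j-1)\,e_j}{1-s+sx_j}\Big)_+\Big\rangle\,ds .
\end{equation}
\end{lemma}

\begin{proof}
By invariance of the Haar measure we may take $C=X^{1/2}$ with $X=\diag(x_j)$. Averaging over the overall phase of $U$ by (\ref{jensen}) gives
\begin{equation}\label{eigs}
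\Lambda(C)=\Big\langle\sum_k\ln_+|z_k|^2\Big\rangle,
\end{equation}
where $z_k$ are the eigenvalues of $A=U^\dagger C$. Both sides of (\ref{logdet}) are continuous in the $x_j$, the integrand on the right being at most $\sum_jx_je_j$. So we may assume $x_N>0$. The spectrum of $A$ is then almost surely simple, because its discriminant is analytic in $U$ and nonzero for a suitable diagonal $U$.

\emph{Step 1: counting eigenvectors.} For a unit vector ${\bf v}$ put
\[
\alpha={\bf v}^\dagger X{\bf v},\qquad Y=\frac X\alpha-\frac{X{\bf v}{\bf v}^\dagger X}{\alpha^2},\qquad
A=\begin{pmatrix}z&*\\ {\bf y}&D\end{pmatrix}\ \text{ on }\ \mathbb C{\bf v}\oplus{\bf v}^\perp .
\]
We have $Y\ge0$ and $Y{\bf v}=0$, and we regard $Y$ as an operator on ${\bf v}^\perp$. The vector ${\bf v}$ is an eigenvector exactly when ${\bf y}=0$, and then $|z|^2=\alpha$. Displacing an eigenvector by a small ${\bf h}\perp{\bf v}$ produces ${\bf y}=(D-z){\bf h}+O(|{\bf h}|^2)$. A uniform unit vector lies within distance $\delta\le1$ of a given complex line with probability $\delta^{2N-2}$. Hence, for any continuous $f\ge0$ on $[x_N,x_1]$,
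\begin{equation}\label{count}
\sum_kf(|z_k|^2)=\lim_{\delta\to0}\ \delta^{2-2N}\av{f(\alpha)\,|\det(z-D)|^2\,{\bf 1}_{|{\bf y}|<\delta}}_{\bf v},
\end{equation}
where ${\bf v}$ is uniform on the unit sphere.

Now fix ${\bf v}$ and average over $U$. The vector $A{\bf v}$ is uniform on the sphere of radius $\sqrt\alpha$, so for small $\delta$ the event $|{\bf y}|<\delta$ has probability $(\delta^2/\alpha)^{N-1}$. This event and the law of $A$ are invariant under $A\to\diag(1,U')A$ with $U'\in{\rm U}(N-1)$. We may therefore replace $|\det(z-D)|^2$ by
\begin{equation}\label{second}
\av{|\det(z-U'D)|^2}_{U'}=N\int_0^1\det\big[(1-t)|z|^2+tD^\dagger D\big]\,dt .
\end{equation}
To check (\ref{second}), take $D$ diagonal and expand in principal minors of $U'$. Distinct minors are orthogonal by phase invariance. By the Cauchy--Binet formula and symmetry, a minor of size $k$ has mean square $\binom{N-1}k^{-1}=N\int_0^1t^k(1-t)^{N-1-k}dt$.

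On our event the blocks of the identity $A^\dagger A=X$ give $|z|^2=\alpha+O(\delta)$ and $D^\dagger D=\alpha Y+O(\delta)$, uniformly in $U$ and ${\bf v}$. The powers of $\alpha$ cancel, and Fatou's lemma applied to (\ref{count}) yields
\begin{equation}\label{fatou}
\Big\langle\sum_kf(|z_k|^2)\Big\rangle\le N\int_0^1\av{f(\alpha)\det(1-t+tY)}_{\bf v}\,dt .
\end{equation}

\emph{Step 2: the determinant is a Jacobian.} The point $\nu$ with coordinates $\nu_j=|v_j|^2$ is uniform on the simplex $\nu_j>0$, $\sum_j\nu_j=1$, and $\alpha=\sum_jx_j\nu_j$. For $0<t<1$ map the simplex to itself by
\begin{equation}\label{map}
m_j=\nu_j\Big(1-t+\frac{tx_j}\alpha\Big).
\end{equation}
(In the language of toric geometry, this interpolates between two moment maps of projective space.) The map is a bijection. Indeed, given $m$, monotonicity shows that exactly one $\alpha=\alpha(t,m)>0$ makes the numbers $\nu_j=m_j/(1-t+tx_j/\alpha)$ sum to one, and summing (\ref{map}) then gives $\alpha=\sum_jx_j\nu_j$. Its derivative is
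\[
\frac{\partial m_j}{\partial\nu_k}=\Big(1-t+\frac{tx_j}\alpha\Big)\delta_{jk}-\frac{t\,x_j\nu_jx_k}{\alpha^2}
=\bar v_j\,(1-t+tY)_{jk}\,\bar v_k^{-1}.
\]
Since $\diag(\bar v_j)$ maps ${\bf v}^\perp$ onto $\{{\bf h}:\sum_jh_j=0\}$, the Jacobian on the simplex is the determinant in (\ref{fatou}). Therefore
\begin{equation}\label{moduli}
\Big\langle\sum_kf(|z_k|^2)\Big\rangle\le N\int_0^1\av{f(\alpha(t,m))}_m\,dt,
\end{equation}
with $m$ uniform on the simplex. For constant $f$ the two sides agree. Applying (\ref{moduli}) also to $\max f-f$ shows that it is an equality for every $f$.

\emph{Step 3: the integral over $t$.} Fix $m$ and introduce the increasing function
\[
T(s)=\sum_j\frac{m_j\,sx_j}{1-s+sx_j}=s+s(1-s)\sum_j\frac{(x_j-1)m_j}{1-s+sx_j},
\]
which maps $[0,1]$ onto itself. Define $s_0\in(0,1)$ by $\frac{s_0}{1-s_0}=\frac t{(1-t)\alpha}$, where $\alpha=\alpha(t,m)$. Then $\ln\alpha=\int_{s_0}^t\frac{ds}{s(1-s)}$ and $T(s_0)=\sum_jtx_j\nu_j/\alpha=t$. The condition $s_0<s<t$ is thus the same as $s<t<T(s)$. Exchanging the two integrations gives
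\[
\int_0^1\ln_+\alpha(t,m)\,dt=\int_0^1\frac{(T(s)-s)_+}{s(1-s)}\,ds=\int_0^1\Big(\sum_j\frac{(x_j-1)m_j}{1-s+sx_j}\Big)_+ds .
\]
Finally, realize $m$ as $m_j=e_j/\sum_{k\le N}e_k$. The denominator is independent of $m$ and has mean $N$. So (\ref{eigs}) and (\ref{moduli}) with $f=\ln_+$ give (\ref{logdet}).
\end{proof}

We need two cases of the lemma. If $x_1\le1$, then $\Lambda(C)=0$. If $x_1>1\ge x_2$, let $q$ be any nonzero multiple of the polynomial
\begin{equation}\label{poly}
\det\Big[\frac{1+\mu}2+\frac{1-\mu}2\,C^\dagger C\Big].
\end{equation}
Its zeros are $\mu_j=(x_j+1)/(x_j-1)$, where indices with $x_j=1$ are omitted. Thus $\mu_1>1$, and all other zeros are at most $-1$. The substitution $s=(1-\mu)/2$ turns (\ref{logdet}) into $\int_{-1}^1\big\langle\big(\sum_je_j/(\mu_j-\mu)\big)_+\big\rangle d\mu$, and only the first term of the sum is positive. For $c>0$ and $Z\ge0$ independent of $e_1$ we have $\av{(ce_1-Z)_+}=c\,\langle e^{-Z/c}\rangle$. Hence
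\begin{equation}\label{onezero}
\Lambda(C)=\int_{-1}^1\frac{d\mu}{\mu_1-\mu}\prod_{j\ne1}\frac{\mu-\mu_j}{\mu_1-\mu_j}
=-\frac1{q'(\mu_1)}\int_{-1}^1\frac{q(\mu)\,d\mu}{(\mu_1-\mu)^2}.
\end{equation}

\subsection{One-point intensity in the Lorentzian ensemble}\label{sec:lorentz}

Let $H$ be given by (\ref{lorentz}), with $N>M$. Fix $I>0$ and put
\begin{equation}
B=\Gamma+I^{-1/2}\,W{\bf a}\,{\bf r}^\dagger,\qquad\text{so that}\qquad
\frac{\det(iB-H)}{\det(i\Gamma-H)}=1+\frac{i\,{\bf r}^\dagger{\bf u}}{\sqrt I}.
\end{equation}
The law of ${\bf r}^\dagger{\bf u}$ is rotation invariant, as one sees by conjugating $H$ with $\exp(i\theta\,{\bf r}{\bf r}^\dagger)$. Next, ${\bf r}^\dagger(1+\Gamma)^{-1}W=0$ implies $\det(1+B)=\det(1+\Gamma)$, and
\[
(1+U)(iB-H)=i\,(U-C_B)(1+B),\qquad C_B=(1-B)(1+B)^{-1}.
\]
The same identity holds with $\Gamma$ in place of $B$, and $\|C_\Gamma\|\le1$. Jensen's formula therefore gives
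\begin{equation}\label{FN}
F_N(I):=\av{\ln_+(I_{\bf r}/I)}=\Lambda(C_B)-\Lambda(C_\Gamma)=\Lambda(C_B).
\end{equation}
The matrix $(1+B)^\dagger(1-C_B^\dagger C_B)(1+B)=2(B+B^\dagger)$ is nonnegative on ${\bf r}^\perp$. So at most one eigenvalue of $C_B^\dagger C_B$ exceeds one.

Multiplying (\ref{poly}) by $|\det(1+B)|^2$, we may take
\[
q(\mu)=\det\big[1+B^\dagger B+\mu(B+B^\dagger)\big].
\]
Choose an orthonormal basis containing ${\bf r}$ and the vectors ${\bf w}_c/\sqrt{\gamma_c}$, and set
\[
b_c=a_c\sqrt{\gamma_c/I},\qquad d(\gamma)=1+\gamma^2+2\mu\gamma=(\gamma+\mu)^2+1-\mu^2 .
\]
The diagonal entries of the matrix in $q$ are $d(\gamma_c+\eta)$ for the channels, $d(\eta)+\sum_c|b_c|^2$ for ${\bf r}$, and $d(\eta)$ otherwise. Its only other entries are $(\gamma_c+\eta+\mu)b_c$ in the column of ${\bf r}$ and $(\gamma_c+\eta+\mu)\bar b_c$ in its row. Thus
\begin{equation}\label{q}
q(\mu)=d(\eta)^{N-M-1}\prod_cd(\gamma_c+\eta)\ \Big[d(\eta)-\frac{\mu^2-1}I\sum_c\frac{\gamma_c|a_c|^2}{d(\gamma_c+\eta)}\Big].
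\end{equation}

For $\epsilon=0$ we have $d(0)=1$ and $d(\gamma_c)=2\gamma_c(\mu+g_c)$, so
\begin{equation}\label{qlim}
q(\mu)={\rm const}\cdot p(\mu)\,[I-\phi(\mu)] .
\end{equation}
Then $\mu_1=\lambda$, and (\ref{onezero}) says precisely that $F_N={\cal F}_M$. For $\epsilon>0$ we have $d(\eta)^{N-M-1}\to e^{\epsilon\mu}$. So $q$ converges to the right-hand side of (\ref{qlim}), locally uniformly in $\mathbb C$. The limit changes sign at $\lambda$. For large $N$ there is therefore a zero $\mu_1\to\lambda$, and (\ref{onezero}) gives $F_N(I)\to{\cal F}_M(I)$.

By its definition, $F_N$ is a convex function of $\ln I$, with right derivative $-\Prob(I_{\bf r}>I)$. When convex functions converge to a differentiable limit, so do their derivatives. Hence
\begin{equation}\label{tail}
\Prob(I_{\bf r}>I)\to-I{\cal F}_M'(I),\qquad I>0 .
\end{equation}
No mass escapes to infinity, since a nonnegative decreasing convex function has slope tending to zero. No mass collects at zero either. Indeed, as $\lambda\to1$ the integrand in (\ref{main}), with its prefactor, equals $(\lambda-\mu)^{-1}+O(1)$ uniformly in $\mu$. So ${\cal F}_M=-\ln I+O(1)$, and the monotone function $-I{\cal F}_M'$ tends to one as $I\to0$. This proves Theorem~\ref{thm:one} for the Lorentzian ensemble.

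\subsection{Passage to the Gaussian ensemble}\label{sec:transfer}

Let $y_k$ be the eigenvalues of $NH$. We use the following classical facts \cite{Mehta,AGZ}. In both ensembles the eigenvectors are Haar distributed and independent of the $y_k$. The $y_k$ form a determinantal process with a real symmetric kernel $k_N$, and
\[
k_N(y,y')\to\frac{\sin(y-y')}{\pi(y-y')}\qquad\text{locally uniformly.}
\]
Consequently both processes converge in law to the sine process. For (\ref{lorentz}) these are the facts about the eigenphases $\theta_k$ of $U$, since $y_k=N\tan(\theta_k/2)$.

In both cases the density $k_N(y,y)$ is even and at most one. For (\ref{lorentz}) it equals $1/[\pi(1+y^2/N^2)]$. For the GUE, $k_N$ projects onto the eigenfunctions of $-\partial_y^2+y^2/4N^2$ with eigenvalues below one. Every $\psi$ in their span satisfies $|\psi(y)|^2\le\|\psi\|\,\|\psi'\|\le\|\psi\|^2$, and $\psi=k_N(\cdot,y)$ gives the bound.

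\begin{lemma}\label{lem:transfer}
As $N\to\infty$, the intensity $I_{\bf r}$ has the same limit law in the two ensembles.
\end{lemma}

\begin{proof}
Let $G=(i\eta-H)^{-1}$, and let $K$ be its block on the span of ${\bf w}_1,\dots,{\bf w}_M,{\bf r}$. The resolvent identity gives
\[
{\bf r}^\dagger{\bf u}={\bf r}^\dagger GW\,(1+iW^\dagger GW)^{-1}{\bf a}.
\]
This is a fixed continuous function of $K$ on the closed set $\operatorname{Im}K\le0$, where the inverted matrix has Hermitian part at least one. It suffices to compare the laws of $K$.

Let $\xi_1,\xi_2,\dots$ be standard complex Gaussian vectors in $\mathbb C^{M+1}$, independent of each other and of the $y_k$. Orthonormalizing $M+1$ Gaussian columns gives $M+1$ columns of a Haar unitary. So $K$ has the law of $S^{-1/2}\widetilde KS^{-1/2}$, where
\[
\widetilde K=\sum_{k=1}^N\frac{\xi_k\xi_k^\dagger}{i\epsilon/2-y_k},\qquad S=\frac1N\sum_{k=1}^N\xi_k\xi_k^\dagger\to1 .
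\]
Fix $R>0$. The part of $\widetilde K$ with $|y_k|\le R$ has the same limit law in both ensembles, since the sine process almost surely avoids $0$ and $\pm R$. With $h(y)={\bf 1}_{|y|>R}/(i\epsilon/2-y)$, the rest is
\begin{equation}\label{far}
\sum_kh(y_k)\,(\xi_k\xi_k^\dagger-1)+\sum_kh(y_k).
\end{equation}
Each entry of the first sum has mean square $\int|h|^2k_N(y,y)\,dy\le2/R$. The second sum has variance
\[
\int|h|^2k_N(y,y)\,dy-\iint h(y)\overline{h(y')}\,k_N(y,y')^2\,dy\,dy'\le\frac2R,
\]
because the kernel $k_N(y,y')^2$ is positive semidefinite. Its mean has real part zero, by evenness, and modulus at most $\epsilon/R$.

Thus (\ref{far}) tends to zero in mean square as $R\to\infty$, uniformly in $N$. The laws of $\widetilde K$ in the two ensembles, taken alternately, therefore form a Cauchy sequence in the Prokhorov metric. They have a common limit.
\end{proof}

This completes the proof of Theorem~\ref{thm:one}.

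\subsection{Joint distribution at $L$ points}

Let ${\bf u}_\perp$ be the component of ${\bf u}$ orthogonal to the channels. If a unitary $V$ fixes every ${\bf w}_c$, then $H\to VHV^\dagger$ preserves the ensemble and sends ${\bf u}$ to $V{\bf u}$. So ${\bf u}_\perp$ has the law of its length times an independent uniform unit vector. Representing that vector as a normalized Gaussian vector shows that $(I_1,\dots,I_L)$ has the law of
\[
\frac{\tau_N}{\bar e}\,(e_1,\dots,e_L),\qquad \tau_N=\frac{|{\bf u}_\perp|^2}{N-M},\qquad \bar e=\frac1{N-M}\sum_{j=1}^{N-M}e_j\to1,
\]
with $\tau_N$ independent of the $e_j$. By Theorem~\ref{thm:one} the product $\tau_Ne_1$ converges in law, so the sequence $\tau_N$ is tight. For any subsequential limit $\tau$, the variable $\tau e_1$ has density ${\cal P}_M$. Hence $\tau>0$ almost surely and (\ref{tau}) holds. That equation fixes the Laplace transform of $1/\tau$, so the whole sequence converges. Differentiating (\ref{tau}) $L$ times gives (\ref{joint}). Given $\tau$, the sum $I_\Sigma$ has a gamma density, which gives the last assertion of Theorem~\ref{thm:many}. \qed

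\section{Conclusion}

The function ${\cal F}_M$ of Fyodorov and Safonova is the mean logarithm of a determinant. Their noncompact variable $\lambda_1$ equals $(x_1+1)/(x_1-1)$ in the limit $N\to\infty$, where $x_1$ is the only eigenvalue of $C_B^\dagger C_B$ above one. Their compact variable $\lambda_2$ is the interpolation parameter $1-2s$ of Lemma~\ref{lem:log}. All multipoint statistics are governed by the single random scale $\tau$. Lemma~\ref{lem:log} relies on the two-sided invariance of the Haar measure on ${\rm U}(N)$, and we make no claim about cavities with preserved time-reversal invariance.

\appendix

\section{Relation to Fyodorov and Safonova}\label{app:FS}

Our $\lambda$ and $\mu$ are the variables $\lambda_1$ and $\lambda_2$ of \cite{FS}, and $\phi(\lambda)=I$ is Eq.~(11) there. With $\tilde g_c=(1+g_c\lambda)/(g_c+\lambda)$, direct calculation gives
\[
\frac{I-\phi(\mu)}{\lambda-\mu}=\frac12\sum_c|a_c|^2\,\frac{\mu+\tilde g_c}{\mu+g_c},\qquad
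2(\lambda-1)\phi'(\lambda)=2I+(\lambda-1)^2\sum_c\frac{|a_c|^2(g_c-1)}{(\lambda+g_c)^2}.
\]
Substituting into (\ref{main}) we obtain
\[
{\cal F}_M(I)=\frac{(\lambda-1)\displaystyle\sum_c|a_c|^2\int_{-1}^1e^{-\epsilon(\lambda-\mu)}\,\frac{\mu+\tilde g_c}{\lambda-\mu}\prod_{k\ne c}(\mu+g_k)\,d\mu}
{\displaystyle\Big[2I+(\lambda-1)^2\sum_c\frac{|a_c|^2(g_c-1)}{(\lambda+g_c)^2}\Big]\prod_c(\lambda+g_c)} .
\]
For $\epsilon=0$ this is Eqs.~(12)--(14) of \cite{FS}. For $\epsilon>0$ the exponential factor is the one in Remark~2 of that paper.

\section{Energies away from the band centre}\label{app:E}

Fix $|E|<2$, put $\kappa=\sqrt{1-E^2/4}$, and redefine $g_c=(\gamma_c+\gamma_c^{-1})/2\kappa$ and $\eta=\epsilon/2\kappa N$. Then Theorems~\ref{thm:one} and~\ref{thm:many} hold for the intensities divided by $\kappa$. To see this, compare the GUE with $E/2+\kappa H$, where $H$ is given by (\ref{lorentz}). The proof changes in two places.

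In Section~\ref{sec:lorentz}, replace $B$ and $\Gamma$ by $(B-iE/2)/\kappa$ and $(\Gamma-iE/2)/\kappa$. Up to a constant factor, (\ref{q}) then holds with $d(\gamma)=1+\gamma^2+2\kappa\mu\gamma$ and with $\kappa^2(\mu^2-1)$ in place of $\mu^2-1$. So (\ref{qlim}) holds with $I/\kappa$ in place of $I$.

In Section~\ref{sec:transfer}, measure the eigenvalues from $E$. Both processes converge to the sine process of density $\kappa/\pi$ \cite{AGZ}, and both densities remain bounded. Only the appeal to evenness has to be replaced. The mean of the second sum in (\ref{far}) is now
\[
\int_{|x-E|>R/N}\frac{\rho_N(x)\,dx}{E+i\eta-x},
\]
where $\rho_N$ is the normalized mean level density. In the Lorentzian case $\rho_N$ is the Cauchy density with centre $E/2$ and width $\kappa$. For the GUE it converges weakly to the semicircle density, with error $O(1/N)$ uniformly on compact subsets of $(-2,2)$ \cite{GT}. Near $E$ this error contributes $O(N^{-1}\ln N)$. For both limiting densities $\rho$, the principal value of $\int\rho(x)\,dx/(E-x)$ equals $E/2$. So the real part of the mean tends to $E/2$ in both ensembles, and its imaginary part is $O(1/R)$. The proof of Lemma~\ref{lem:transfer} applies after subtracting $E/2$ from (\ref{far}).

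\end{document}
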